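# Near-Optimal Prices from One Batch of Polylogarithmically Many Precise Experiments When Rational Customers Consider Few Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that experiments with prices ultimately wants to know which prices to charge. We ask how many experiments, each reporting only the aggregate sales of $n$ products, are needed to come within $\epsilon$ per customer of the globally optimal profit. We assume that prices and quantities lie in $[0,1]$, that customers maximize quasi-linear utility, and that each customer considers at most $k$ products. Valuations are otherwise arbitrary, so demand may be discontinuous and every pair of products may be substitutes or complements. Our main result is that, for fixed $k$, a number of experiments polynomial in $\log n$ and $1/\epsilon$ suffices, provided that the noise in measured sales is at most $n^{-k}$. All of the experiments are drawn in advance. The proof rests on a general theorem: a tensor of fixed order whose absolute entries sum to at most one can be estimated in cut norm from polylogarithmically many non-adaptive tensor–vector products. We also show that utility maximization, a limit on consideration, and polynomially small noise are each needed. The results concern the number of experiments only: the exponents are large and the estimator is not computationally efficient.

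## 1 Introduction

Field experiments are costly, so their usefulness for category pricing depends on how the number required grows with the size of the category. Li, Rusmevichientong, Simester, Tsitsiklis, and Zoumpoulis (2013) studied this question for linear demand. They showed that $O(\log n)$ random experiments estimate every entry of the elasticity matrix to a fixed tolerance if its rows are sparse with bounded entries, or have bounded absolute sums.

Two gaps separate this result from the pricing decision. First, a linear model describes demand near current prices, while the best prices may be far away. Second, accurate entries need not produce good prices. When each product interacts weakly with thousands of others, zero is an accurate estimate of every cross-elasticity, although together these effects may determine the optimum. We show that under bounded row sums, finding good prices can take linearly many experiments.

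We close both gaps by imposing sparsity on customers instead of products. Li et al. suggest small consideration sets as an explanation for the sparsity in their data, and we take this as the primitive. Each customer maximizes quasi-linear utility over bundles of at most $k$ products, and different customers consider different products. The elasticity matrix can then be completely dense. Demand has on the order of $n^k$ parameters, and profit can have many local maxima. Since an experiment returns $n$ numbers, counting parameters suggests that $n^{k-1}$ experiments are needed.

Our main result is that $(k\log n/\epsilon)^{O(k^6)}$ experiments suffice when the noise level is at most $n^{-k}$. They are chosen before any data are seen. From them the firm learns consumer surplus to within $\epsilon$ at all price vectors in $[0,1]^n$, and it obtains $\epsilon$-optimal prices for all cost vectors in $[0,1]^n$.

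The result extends to consideration sets whose size has an exponential tail. For customers who buy at most one item, a bounded mean size is enough. In these two cases, the exponent of $\log n$ and the exponent in the required precision also depend on $\epsilon$.

Utility maximization matters because it makes the vector of sales the negative gradient of a single function. The mathematical problem is then to approximate a low-degree polynomial everywhere on the cube from very few gradients. We solve it for every polynomial of fixed degree whose coefficients have bounded absolute sum.

### 1.1 Related Work

The paper draws on two literatures.

The first concerns the number of experiments needed to learn demand. Besides Li et al. (2013), the closest work is Yu, Ma, and Zhao (2026), who identify the nests of a nested logit model from $O(\log n)$ non-adaptive assortments. Ahmadnejadsaein, Bennouna, and El Housni (2026) study assortment decisions made after very few pilots. Roth, Ullman, and Wu (2016) optimize prices from observed purchases under concavity conditions, and Teng and Wang (2025) learn prices for a unit-demand buyer with independent values. Both use a number of queries polynomial in $n$. Small consideration sets are documented by Hauser and Wernerfelt (1990).

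The second concerns approximating large arrays from few measurements. Jambulapati et al. (2023) recover spectral approximations of graph Laplacians from polylogarithmically many adaptive matrix–vector products. This is the closest precedent for the order-two case of our tensor theorem. Chen, Khanna, and Li (2022) sparsify weighted graphs non-adaptively, but their measurements can assign a separate coefficient to every edge, which a price experiment cannot do. Halikias, Hochstenbach, and Townsend (2026) show how much is lost without access to a transpose, which is also the source of our first lower bound.

Estimating an optimum from a random subset of variables goes back to work on dense instances (Goldreich, Goldwasser, and Ron 1998; Frieze and Kannan 1999; Alon et al. 2003). Feige and Schechtman (2002) and Barak et al. (2011) extend it to instances satisfying degree conditions. Our Lemma 4 is of this type, and its compression step also resembles that of Katz and Trevisan (2000). We borrow several other tools:

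- Cauchy projections (Indyk 2006; Indyk and McGregor 2008);
- sampling at geometric rates (Indyk and Woodruff 2005);
- identification by hashing and bit tests (Cormode and Muthukrishnan 2005);
- extrapolation of a Taylor series after a change of variable (Barvinok 2016);
- the proportional discount argument usually credited to Nisan (see Balcan et al. 2008).

Our contribution is a reduction of an arbitrary signed tensor, with no density or regularity condition, to a tensor of lower order. For order three and above, we know of no earlier polylogarithmic bound for general tensors, even with adaptive and exact queries.

### 1.2 Overview

Section 2 presents the model. Section 3 gives upper and lower bounds on the number of experiments. Section 4 states the tensor theorem and outlines its proof. Section 5 concludes. The three theorems are proved in the appendices.

## 2 Model

### 2.1 Customers

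The firm sets prices $p\in[0,1]^n$. A customer has a compact set of bundles $z\in[0,1]^n$ and a continuous valuation $v$. She buys a bundle $z(p)$ that maximizes $v(z)-p\cdot z$, with ties broken by any measurable rule. Her surplus is

$$u(p)=\max_z\{v(z)-p\cdot z\},$$

shifted by a constant so that $u(0)=0$. This function is convex, and it is nonincreasing and 1-Lipschitz in each price. The vector $-z(p)$ is a subgradient of $u$ at $p$.

Her *consideration set* is a set $C\subseteq[n]$ such that, on $[0,1]^n$, the surplus $u$ depends only on the prices in $C$. For example, $C$ may consist of the products that appear in her bundles.

Customers are drawn from an unknown distribution. Aggregate demand, consumer surplus, and profit under unit costs $c\in[0,1]^n$ are

$$q(p)=\mathbb E[z(p)],\qquad V(p)=\mathbb E[u(p)],\qquad \pi_c(p)=(p-c)\cdot q(p).$$

Thus $V$ is convex and $-q(p)$ is a subgradient of $V$ at $p$.

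### 2.2 Experiments and Noise

An experiment posts one price vector $p$ and returns $q(p)+w$. The firm sees no individual purchases.

**Assumption 1** (Noise)**.** *Given the prices, the noise vectors of different experiments are independent, and the law of each depends only on that experiment's prices. Each coordinate has mean zero and is sub-Gaussian with parameter $\sigma\ge0$.*

Coordinates may be dependent within an experiment. Averaging the purchases of $m$ independent customers gives $\sigma=1/(2\sqrt m)$.

## 3 Estimating the Surplus Function

### 3.1 Random Designs and Uniform Accuracy

A *random design* is a list of $s$ price vectors drawn before any sales are observed. We call an estimate $\hat V$ *uniformly $\epsilon$-accurate* if

$$\sup_{p\in[0,1]^n}|\hat V(p)-V(p)|\le\epsilon .$$

Uniformity is what permits optimization. An estimate that is accurate only at typical prices may fail at the optimum.

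### 3.2 Introducing Structure

We use any one of three assumptions, each with an integer parameter $k\ge1$.

**Assumption 2** (Bounded consideration)**.** *Every customer has $|C|\le k$.*

**Assumption 3** (Light-tailed consideration)**.** $\mathbb E[e^{|C|/k}]\le2$.

**Assumption 4** (Unit demand with bounded mean consideration)**.** *Every customer chooses between single products and buying nothing, and $\mathbb E|C|\le k$.*

**Motivation:** The first two assumptions place no restriction on valuations. They allow baskets, complements, and jumps in demand.

The third can hold even when customers evaluate every product. Let the value of buying nothing be zero, and take $C$ to be the set of products $i$ with $v_i>\max\{0,\max_{j\ne i}v_j-1\}$. Each such product is bought when its price is 0 and all other prices are 1. Assumption 4 therefore holds if, starting from the highest prices, making any one product free multiplies its sales by at most $k$. This covers every mixed logit model whose price coefficients lie in $(0,\log k]$.

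**Result:**

**Theorem 1** (Sufficient number of experiments)**.** *There is an absolute constant $c_0$ with the following property. Let $n\ge3$ and $\epsilon,\delta\in(0,1/2]$. Suppose that Assumption 1 and one of Assumptions 2, 3, and 4 hold, and set, respectively,*

$$K=k,\qquad K=\lceil e^{c_0k}\log(1/\epsilon)\rceil,\qquad K=\lceil e^{c_0k/\epsilon}\rceil .$$

*There is a random design, not depending on the customer distribution, with*

$$s\le\left(\frac{K\log n}{\epsilon}\right)^{c_0K^6}\left(1+\sigma^2n^{2K}\right)\log\frac1\delta$$

*experiments, whose outcomes give a uniformly $\epsilon$-accurate estimate of $V$ with probability at least $1-\delta$.*

The proof is in Appendix A. For fixed $k,\epsilon,\delta$ and $\sigma\le n^{-K}$, the bound is polylogarithmic in $n$.

### 3.3 From Surplus to Prices

**Corollary 1.1** (Near-optimal prices)**.** *Apply Theorem 1 with accuracy $\epsilon^2/(16k)$. With probability at least $1-\delta$, the outcomes determine, simultaneously for all $c\in[0,1]^n$, prices $\hat p_c$ such that*

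$$\pi_c(\hat p_c)\ge\sup_{p\in[0,1]^n}\pi_c(p)-\epsilon .$$

*Proof.* Let $\alpha=\epsilon/(2k)$ and write $p'=p-\alpha(p-c)$. The subgradient inequalities at $p$ and $p'$ give

$$\pi_c(p)\le\frac{V(p')-V(p)}{\alpha}\le\frac{\pi_c(p')}{1-\alpha}.$$

Replacing $V$ by $\hat V$ changes the middle term by at most $\epsilon/4$. Choose $p$ to maximize the estimated middle term, which is possible because our $\hat V$ takes finitely many values. Then $\pi_c(p')\ge(1-\alpha)(\sup\pi_c-\epsilon/2)$. Since $0\le\sup\pi_c\le\mathbb E|C|\le k$, we may take $\hat p_c=p'$. ∎

### 3.4 Lower Bounds

The following bounds hold even if experiments are chosen adaptively. Costs are zero. A procedure *succeeds* on a class of demand systems if, for each member, it returns $\epsilon$-optimal prices with probability at least $2/3$.

**Theorem 2** (Necessary numbers of experiments)**.**

*(a) Without utility maximization. Consider linear demand systems whose absolute price coefficients sum to at most one, and in which each customer's behavior involves at most two products. For $\epsilon=1/8$ and large $n$, success requires $s\ge n/8$, even if $\sigma=0$.*

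*(b) Large consideration sets. Under Assumption 2 with $n=k$, $\sigma=0$, and $\epsilon<k/120$, success requires $s\ge\frac23e^{k/8}-1$.*

*(c) Noise. For each $k$ there are $\epsilon_k,c_k>0$ with the following property. Under Assumption 2, with independent $\mathcal N(0,\sigma^2)$ noise, $\epsilon\le\epsilon_k$, and $n$ a large multiple of $k$, success requires $s\ge c_k\sigma^2n^k$.*

The proof is in Appendix B.

### 3.5 Discussion

Part (a) shows that bounded row sums, which make entrywise estimation easy, do not make pricing easy. Part (b) shows that the dependence on $k$ must be at least exponential.

Part (c) shows that a firm that runs few experiments must make them precise. Under Assumption 2 with fixed $k$ and small fixed $\epsilon$, the largest noise level compatible with polylogarithmically many experiments lies between $n^{-k}$ and $n^{-k/2}$, up to logarithmic factors. Theorem 1 is thus relevant when distinct treatments are expensive and observations are plentiful.

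## 4 Estimating a Tensor

### 4.1 Setup and Result

Let $T$ be a real array indexed by $e=(e_1,\dots,e_k)\in[N]^k$, and let $\|T\|_1=\sum_e|T(e)|$. We call the $k$ positions *modes*. For vectors $x=(x_1,\dots,x_k)$, write

$$T(x)=\sum_eT(e)\prod_bx_b(e_b),\qquad \nabla_aT(x)(v)=\sum_{e:\,e_a=v}T(e)\prod_{b\ne a}x_b(e_b).$$

An *$\epsilon$-estimate* of $T$ is a function that is within $\epsilon$ of $T(x)$ whenever all $x_b\in[-1,1]^N$. This is approximation in cut norm.

A *query* is a pair $(a,x)$ with arbitrary real vectors. An *$\eta$-oracle* has a fixed, unknown error tensor $E\ge0$ with $\|E\|_1\le\eta$. It returns a vector $Y$ satisfying

$$|Y-\nabla_aT(x)|\le\nabla_aE(|x|)\quad\text{in every coordinate.}$$

It answers queries in order. It may use earlier queries and its own randomness, but it does not see later queries.

For a set $M\subseteq[N]^k$, called a *mask*, $T1_M$ denotes $T$ with the entries outside $M$ set to zero.

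**Theorem 3** (Non-adaptive tensor estimation)**.** *There is an absolute constant $c_1$ with the following property. Let $N\ge3$, $\epsilon\in(0,1/2]$, and $\Lambda=2^k\log N/\epsilon$. There is a random list of at most $\Lambda^{c_1k^5}$ queries, whose law depends only on $k,N,\epsilon$, such that for every $T$ with $\|T\|_1\le1$, every $\Lambda^{-c_1k^3}$-oracle, and every fixed mask $M$, a decoder that knows $M$ obtains an $\epsilon$-estimate of $T1_M$ with probability at least $0.9$.*

The proof is in Appendix C. Theorem 1 uses only $M=[N]^k$. Masks are what allow the induction to proceed without adaptivity.

**Corollary 3.1** (Polynomials from gradients)**.** *Fix $k$. Let $f$ be a polynomial of degree at most $k$ in $N$ variables whose absolute coefficients sum to at most one. Then $(\log N/\epsilon)^{O_k(1)}$ non-adaptive exact evaluations of $\nabla f$ on $\mathbb R^N$ determine $f-f(0)$ to within $\epsilon$ on all of $[-1,1]^N$, with probability at least $0.9$.*

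*Proof.* Interpolation along rays isolates the gradient of each homogeneous part of $f$. Polarization then gives an exact oracle for its symmetric coefficient tensor, which has $\ell_1$ norm at most one. Apply Theorem 3 to each part with accuracy $\epsilon/k$, taking pointwise medians of independent runs to reduce the failure probability. ∎

In particular, any Boolean Max-$k$-CSP, sparse or dense, can be solved to within an $\epsilon$ fraction of its total weight from polylogarithmically many gradients of its multilinear extension, given unlimited computation.

### 4.2 Methodology

Suppose that we keep each index with probability $\rho$. As $\rho$ falls, almost every entry reaches a rate at which two or more of its indices account for a noticeable share of the surviving weight at one of them. This rate defines the entry's *level*. The entries of one level have two useful properties.

1. They are spread out enough that a sample at that rate determines them in cut norm.
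2. Within that sample, after hashing, one index of each entry is a known function of another.

The second property lowers the order of the tensor by one. After $k-1$ reductions the tensor is a vector, which a single query reveals. Every decision that depends on the answers is recorded in the mask, so the queries never depend on the answers.

## 5 Conclusion

When utility-maximizing customers each consider few products, one batch of polylogarithmically many sufficiently precise experiments contains enough information to price the whole category nearly optimally. This requires no linearity, smoothness, concavity, or sparsity of aggregate demand.

The exponent $O(k^6)$ is far too large for practice, and we have not tried to minimize it. We also make no computational claim. Pricing is APX-hard even when the customer distribution is known (Guruswami et al. 2005). It remains open whether $O_{k,\epsilon}(\log n)$ experiments suffice, and what the exact noise threshold is.

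## A Proof of Theorem 1

We deduce the theorem from Theorem 3. Auxiliary notation is local to each appendix. Sections A.1–A.3 treat Assumptions 2 and 3. Both imply $\mathbb E|C|\le k$ and $\mathbb E|C|^r\le2\,r!\,k^r$.

### A.1 Expanding Surplus in Tensors

Let $g=\lceil4k/\epsilon\rceil$. Rounding prices down to multiples of $1/g$ changes $V$ by at most $\epsilon/4$, so we consider prices on this grid.

Let $p_B$ agree with $p$ on $B$ and be zero elsewhere. For nonempty $A\subseteq[n]$, define

$$u_A(p)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}u(p_B).$$

Then $u=\sum_Au_A$. Moreover, $u_A$ depends only on the prices in $A$, vanishes unless $A\subseteq C$, and satisfies $|u_A|\le2^{|A|-1}$.

Use the $N=ng$ indices $(i,\ell)\in[n]\times[g]$. For distinct products $i_1,\dots,i_r$, let $T_r((i_1,\ell_1),\dots,(i_r,\ell_r))$ be the mean of $u_{\{i_1,\dots,i_r\}}$ at prices $p_{i_b}=\ell_b/g$. Entries with a repeated product are zero. The tensor $T_r$ is symmetric. If $x(i,\ell)=1\{p_i=\ell/g\}$, then

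$$\sum_{|A|=r}\mathbb E\,u_A(p)=T_r(x,\dots,x)/r!.$$

We claim that there are known numbers $\gamma_r\in[0,1]$ such that, at every grid price,

$$\Big|V(p)-\sum_{r=1}^K\gamma_r\,T_r(x,\dots,x)/r!\Big|\le\epsilon/4.\tag{1}$$

Under Assumption 2, take $\gamma_r=1$. Under Assumption 3, consider

$$f(\theta)=\mathbb E\sum_{B\subseteq C}\theta^{|B|}(1-\theta)^{|C\setminus B|}u(p_B)=\mathbb E\sum_{A}\theta^{|A|}u_A(p).$$

This polynomial has coefficients $T_r(x,\dots,x)/r!$, and $f(1)=V(p)$. For complex $\theta$ with $|\theta|+|1-\theta|\le1+1/(2k)$,

$$|f(\theta)|\le\mathbb E\big[|C|e^{|C|/(2k)}\big]\le4k.$$

Set $\psi(z)=-\log(1-z)/(12k)$, $z_0=1-e^{-12k}$, and $z_1=1-e^{-12k-1}$. Then $\psi(z_0)=1$. On $|z|\le z_1$, we have $|\psi|+|1-\psi|\le1+(2+\pi)/(12k)$, so $|f\circ\psi|\le4k$.

By Cauchy's estimate, truncating the Taylor series of $f\circ\psi$ at degree $K$ changes its value at $z_0$ by at most

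$$\sum_{t>K}4k(z_0/z_1)^t\le8ke^{12k}\exp(-Ke^{-12k}/2)\le\epsilon/4 .$$

The truncated value is the sum in (1), where $\gamma_r$ is the degree-$K$ truncation of $\psi^r$ evaluated at $z_0$. Since $\psi$ has nonnegative coefficients, $0\le\gamma_r\le1$. This proves (1).

Finally, define

$$P_r(e)=2^r\,\mathbb E\big[|C|\cdot1\{\text{all products of }e\text{ lie in }C\}\big].$$

For $r\le K$, we have $|T_r|\le P_r$ and $\|P_r\|_1\le Z$, where $Z=2(K+1)!(2gk)^{K+1}$.

### A.2 Simulating the Oracle with Price Experiments

Fix $r\le K$ and $\eta\in(0,1)$. We simulate an oracle for $T_r$ with error tensor

$$E=\tfrac\eta2P_r+\tfrac\eta2N^{-r}\mathbf 1 ,$$

where $\mathbf 1$ is the all-ones tensor. This gives an $\eta$-oracle for $T_r/Z$. By symmetry, it suffices to treat queries in mode $r$.

**Elementary queries.** Suppose first that, for $b<r$, the vector $x_b$ is the indicator of a nonempty set $A_b\times\{\ell_b\}$. Fix $\ell_r$ and write $t_b=\ell_b/g$. We estimate $\nabla_rT_r(x)(i,\ell_r)$ for all $i$ at once.

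Let $\theta=\eta/(4r)$. Each product independently receives one of the roles $1,\dots,r$, each with probability $\theta$, and otherwise receives no role. Draw independent uniform variables $U_i\in(0,1)$. For each $B\subseteq[r-1]$, post the following prices $p^B$:

- a product $i$ with role $r$ has price $U_it_r$;
- a product in $A_b$ with role $b\in B$ has price $t_b$;
- every other product has price 0.

Ignoring noise for now, compute

$$Y_i=-t_r\theta^{-r}\,1\{i\text{ has role }r\}\sum_{B\subseteq[r-1]}(-1)^{r-1-|B|}q_i(p^B).$$

Because $U_i$ is continuous, $q_i(p^B)=-\mathbb E[\partial_iu(p^B)]$ almost surely when $i$ has role $r$. Thus $Y_i$ is an average of customer contributions that depend only on surplus functions.

Fix a customer. Let $n_C$ count the tuples of distinct products $(i_1,\dots,i_{r-1},i)$ in $C$ with $i_b\in A_b$. Say that a tuple is *activated* if its products receive roles $1,\dots,r$ in that order.

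The customer's contribution is at most $2^{r-1}\theta^{-r}$ in absolute value. It vanishes unless some tuple is activated, because otherwise the role indicator is zero, $\partial_iu=0$, or the alternating sum cancels.

Suppose that one tuple is activated and no other product in $C$ has a role. These events are disjoint across tuples, and each has probability $\theta^r(1-r\theta)^{|C|-r}$. On such an event, integration over $U_i$ shows that the mean contribution is $\theta^{-r}u_{\{i_1,\dots,i_{r-1},i\}}$, evaluated at prices $t_1,\dots,t_r$. The remaining event, in which a tuple is activated and another product of $C$ has a role, has probability at most $n_C\theta^r\cdot r\theta|C|$.

The bias for this customer is therefore at most $2^rr\theta|C|n_C$. Writing $b_i=\nabla_rP_r(x)(i,\ell_r)$ and averaging over customers gives

$$|\mathbb EY_i-\nabla_rT_r(x)(i,\ell_r)|\le\eta b_i/4,\qquad |Y_i|\le\theta^{-r}b_i .$$

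Average $m$ independent repetitions. By Hoeffding's inequality, the sampling error exceeds $\eta b_i/4$ with probability at most $2\exp(-m\eta^2\theta^{2r}/32)$. The averaged measurement noise is sub-Gaussian with parameter at most $2^{r/2}\theta^{-r}\sigma/\sqrt m$. Consequently,

$$m=(4r/\eta)^{O(r)}(1+\sigma^2N^{2r})\log(n/\beta)\tag{2}$$

repetitions give error at most $\eta b_i/2+\eta N^{-r}/4$ for all $i$, with probability $1-\beta$. This error is at most $\nabla_rE'(x)(i,\ell_r)$, where $E'=\frac\eta2P_r+\frac\eta4N^{-r}\mathbf 1$.

**General queries.** If some $x_b=0$, return zero. Otherwise rescale so that $\|x_b\|_\infty=1$. Round each entry toward zero to a multiple of $2^{-L}$, obtaining $x'$. With $L=\lceil\log_2(4rZN^r/\eta)\rceil$, this changes each coordinate of $\nabla_rT_r$ by at most $r2^{-L}Z\le\eta N^{-r}/4$.

Separate the entries of $x'_b$ by binary digit, sign, and price level. This writes $x'_b$ as a combination of at most $2g(L+1)$ elementary indicators, and the same combination with absolute coefficients equals $|x'_b|$. By multilinearity, at most $g(2g(L+1))^{r-1}$ elementary queries give total error at most

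$$\nabla_rE'(|x|)+\eta N^{-r}/4\le\nabla_rE(|x|).$$

### A.3 Counting the Experiments

Apply Theorem 3 to each $T_r/Z$ with accuracy $\epsilon/(4Z)$. Here $\Lambda=(K\log n/\epsilon)^{O(K)}$. Choose $\beta$ in (2) so that all simulated answers in a run are valid with probability $0.95$. For the analysis, replace any invalid answer by the exact one, which yields a legitimate oracle.

A run then gives an $\epsilon/4$-estimate of $T_r$ with probability at least $0.85$. A pointwise median of independent runs is uniformly accurate whenever a majority of the runs are. Hence $O(\log(K/\delta))$ runs per tensor suffice.

Substitute the estimates into (1). The total error is at most $\epsilon/4+\epsilon/4+(e-1)\epsilon/4<\epsilon$. No posted price depends on an observed outcome. Multiplying the number of queries by the cost of simulating each gives the stated bound.

### A.4 Unit Demand

Under Assumption 4, draw a set $S$ that contains each product independently with probability $\gamma=\epsilon/(40k)$. Hold the prices in $S$ at zero. This changes $V$, uniformly in $p$, by at most the fraction of customers with $C\cap S\ne\emptyset$. That fraction has mean at most $\gamma k$, so it is at most $\epsilon/2$ with probability $0.95$.

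Order each customer's set $C$ by decreasing value. Let $C_S$ consist of the products that precede the first member of $S$, or all of $C$ if there is none. Her surplus now depends only on the prices in $C_S$, because every later product is weakly dominated by a free one.

Over the draw of $S$, we have $\mathbf P(|C_S|\ge t)\le e^{-\gamma t}$. Thus $e^{\gamma|C_S|/21}-1$ has mean at most $1/20$. With probability $0.95$, the modified surplus functions satisfy Assumption 3 with parameter $\lceil21/\gamma\rceil$.

Apply the preceding sections to these functions with accuracy $\epsilon/2$ and failure probability $0.1$, recording the sales of products in $S$ as zero. One run succeeds with probability at least $0.8$. A pointwise median of $O(\log(1/\delta))$ runs, each with a fresh $S$, completes the proof. ∎

## B Proof of Theorem 2

**Part (a).** Label the products $0,1,\dots,m$, with $m=n-1$, and let $\|a\|_1\le1$. A share $|a_j|$ of customers buys $p_j$ units of product 0 if $a_j>0$, and $1-p_j$ units if $a_j<0$. The rest buy $1/2$ unit. Nothing else is sold, and

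$$q_0(p)=\tfrac12+\sum_{j=1}^ma_j(p_j-\tfrac12).$$

Draw $a\sim\mathcal N(0,I/m^2)$. With probability tending to one, $3/4\le\|a\|_1\le1$, and then optimal profit is at least $7/8$. For the analysis, answer queries by the displayed formula for every $a$.

Given the transcript, $a$ is its known projection $\Pi a$ on the queried directions plus an independent Gaussian in their orthogonal complement. Orthonormalizing the successive directions shows that $\mathbb E\|\Pi a\|_2^2\le s/m^2$. For the output $\hat p$, the quantity $X=\sum_ja_j(\hat p_j-1/2)$ therefore satisfies $\mathbb EX^2\le(s+1)/(4m)$.

On the event $3/4\le\|a\|_1\le1$, success requires $X\ge1/4$, which has probability at most $4(s+1)/m$. Hence $s\ge n/8$ for large $n$.

**A construction for (b) and (c).** Let $u$ be a maximum of affine functions on $[0,1]^C$ with slopes in $[-1,0]^C$. Then $u$ is the surplus function of the valuation $v(z)=\min_{p\in[0,1]^C}\{u(p)+p\cdot z\}$ on $[0,1]^C$. The negative of any active slope is an optimal bundle, and we break ties in its favor.

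Define $\phi$ by $-\phi'(t)=1-t$ on $[0,1/2]$ and $-\phi'(t)=1/(4t)$ on $[1/2,1]$. Then $1/4\le\phi''\le1$. Revenue $-t\phi'(t)$ is at most $1/4$, with equality on $[1/2,1]$.

**Part (b).** Let $u_0(p)=\sum_i\phi(p_i)$. Draw $p^*$ uniformly from $\{1/2,3/4\}^k$ and set

$$u(p)=\max\{u_0(p),\ u_0(p^*)+\nabla u_0(p^*)\cdot(p-p^*)+k/2048\}.$$

Where the second term is inactive, demand equals that of $u_0$ and profit is at most $k/4$. At $p=p^*+\mathbf 1/40$, the second term is strictly larger and profit is at least $k/4+k/120$.

The second term can be active only if $\|p-p^*\|_2^2\le k/256$. In that case, rounding $p$ to $\{1/2,3/4\}^k$ recovers all but at most $k/4$ coordinates of $p^*$. For fixed $p$, this has probability at most $e^{-k/8}$.

Run the procedure against $u_0$. Except with probability $(s+1)e^{-k/8}$, the second term is inactive at all queries and at the output. The run against $u$ is then identical and fails. This proves (b).

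**Part (c).** Divide the products into $k$ groups of size $m=n/k$, and draw independent signs $g_i$. Fix a smooth function $\psi$, supported in $(1/2,1)$, that takes both values $\pm1$. Require it also to have a zero at which $t\psi'(t)\ge1$ and a zero at which $t\psi'(t)\le-1$.

A customer considers one uniformly random product $i_b$ from each group and has surplus

$$\sum_b\phi(p_{i_b})+\kappa\prod_bg_{i_b}\psi(p_{i_b}).$$

For sufficiently small $\kappa=\kappa(k)>0$, this function is convex with slopes in $[-1,0]$.

Let $\Psi_b$ and $\Psi'_b$ be the averages over group $b$ of $g_i\psi(p_i)$ and $g_ip_i\psi'(p_i)$. Profit is at most

$$k/4-\kappa\sum_b\Psi'_b\prod_{d\ne b}\Psi_d,$$

with equality when all prices are at least $1/2$. We can choose such prices with $\Psi_1=0$, $\Psi_1'\le-1$, and $\Psi_d=1$ for $d>1$. So the optimum is at least $k/4+\kappa$. Set $\epsilon_k=\kappa/2$.

Let $\mathbf P_g$ be the law of the transcript and output, and let $\mathbf P_0$ be this law when $\kappa=0$. For fixed $p$, the squared Euclidean distance between the two demand vectors has mean $O_k(m^{-k})$ over $g$. The chain rule for relative entropy gives

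$$\mathbb E_g\,\mathrm{KL}(\mathbf P_0\|\mathbf P_g)=O_k(sm^{-k}/\sigma^2).$$

Under $\mathbf P_0$ the output is independent of $g$. By Chebyshev's inequality, it is $\epsilon_k$-optimal for $g$ with probability $O_k(m^{-k})$. For large $m$, success therefore requires average total variation distance at least $1/2$. Pinsker's inequality gives $s\ge c_k\sigma^2n^k$. ∎

## C Proof of Theorem 3

For $k=1$, one query suffices. Assume $k\ge2$. In Sections C.1–C.5, $\lambda$ is an integer with $\lambda\ge100k\log N$, and $G=\lambda^{k+2}$. For a nonnegative tensor $F$ and $I\subseteq[k]$, write

$$F[e_I]=\sum_{e':\,e'_I=e_I}F(e').$$

We use three operations on tensors.

1. Split every index of a mode into a fixed number of equal parts. To answer a query, average its vector over the parts, or divide the answer among the parts if that mode is queried.
2. Multiply by nonnegative weights $\prod_b\varphi_b(e_b)$ and sum out one mode. To answer a query, multiply its vectors and its answer by the weights, and insert the weight vector of the omitted mode.
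3. Take a block-diagonal direct sum, rescale, or pad with zeros.

In each case, the error tensor undergoes the same operation. A query to the new tensor costs one query per block, and the translation does not depend on any answers.

### C.1 Upper Bounds on Marginals

Let $R=3^k\lambda$. Draw independent standard Cauchy variables $\xi^t_b(v)$ for $t\le R$, $b\le k$, and $v\le N$. For nonempty $I$, define

$$m_I(e_I)=4^k\sum_t\Big|\sum_{e':\,e'_I=e_I}T(e')\prod_{b\notin I}\xi^t_b(e'_b)\Big|,\qquad \Gamma(e)=4^k\sum_t\prod_b\big(1+|\xi_b^t(e_b)|\big).$$

**Lemma 1.** *With probability at least $1-4/\lambda$, we have $m_I(e_I)\ge|T|[e_I]$ for all $I$ and $e$, and*

$$\langle\Gamma,|T|\rangle\le G,\qquad\langle\Gamma,E\rangle\le G\eta .$$

*Proof.* Contract one mode of an array with a Cauchy vector. Each resulting entry is distributed as a standard Cauchy variable times the $\ell_1$ norm of its fiber. Its absolute value thus reaches that norm with probability $1/2$. The fibers for which this happens carry at least a quarter of the total norm with probability at least $1/3$.

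Iterating over the modes outside $I$, each term of the sum over $t$ is at least $4^{-k}|T|[e_I]$ with probability at least $3^{-k}$. So the first assertion fails with probability at most $(N+1)^ke^{-\lambda}\le1/\lambda$.

Except with probability $1/\lambda$, all the Cauchy variables are at most $B=kNR\lambda$ in absolute value. Also,

$$\mathbb E\big[(1+|\xi|)1\{|\xi|\le B\}\big]\le1+\log B\le\lambda/12.$$

Hence $\Gamma(e)$ times the indicator of this event has mean at most $\lambda^{k+1}$. Two applications of Markov's inequality finish the proof. ∎

### C.2 Balancing

Call an instance with $\|T\|_1\le1$ *$D$-balanced*, for a known $D\le N$, if the decoder knows sets $W_a$ such that

$$|W_a|\le D,\qquad M\subseteq W_1\times\dots\times W_k,\qquad |T|[e_a]\le1/D\ \text{ whenever }e_a\in W_a.$$

The design may use $D$, but not the sets $W_a$.

**Lemma 2.** *Suppose that $\eta\le\epsilon/(4kG)$. After $kR$ non-adaptive queries, with probability at least $1-4/\lambda$, the problem reduces to a $3N\lambda^k$-balanced instance of size $3N^2\lambda^k$. This instance has a $k\eta$-oracle and must be estimated to accuracy $\epsilon/(24G\lambda^k)$. Each of its queries costs at most $\lambda^k$ original queries, by a fixed translation.*

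*Proof.* Query $(a,\xi^t)$ for all $a$ and $t$, and assume the event of Lemma 1. Let $\hat m_a(v)$ be $4^k$ times the sum over $t$ of the absolute answers at $v$. Then

$$|\hat m_a(e_a)-m_{\{a\}}(e_a)|\le(\Gamma E)[e_a],\qquad\sum_v\hat m_a(v)\le2G.$$

If $|T|[e_a]>2\hat m_a(e_a)$, then $|T|[e_a]\le2(\Gamma E)[e_a]$. Let $T^\circ$ be $T$ with all entries through such indices deleted. Then $\|T-T^\circ\|_1\le2kG\eta\le\epsilon/2$. The given oracle is a $3kG\eta$-oracle for $T^\circ$, with error tensor $E+|T-T^\circ|$.

Let $r_a(v)$ be the least power of two that is at least $\max\{1,N\hat m_a(v)/(2G)\}$. Then $r_a(v)\le2N$ and $\sum_vr_a(v)\le3N$.

For every vector $(r_1,\dots,r_k)$ of powers of two in $[1,2N]$, form a copy of $T^\circ$ in which *every* index of mode $a$ is split into $r_a$ parts. There are at most $\lambda^k$ copies. Take their direct sum and divide by $12G\lambda^k$.

In each copy, put the parts of $v$ in $W_a$ exactly when $r_a(v)=r_a$. The new mask consists of the parts of entries of $M$ that lie in $\prod_aW_a$. Each entry of $M$ is retained in exactly one copy. Thus the masked direct sum, evaluated at copies of $x$, equals $(T^\circ1_M)(x)/(12G\lambda^k)$.

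We have $|W_a|\le3N\lambda^k$, and each index in $W_a$ has marginal at most $(4G/N)/(12G\lambda^k)=1/(3N\lambda^k)$. The new tensor has norm at most one, and its error tensor has norm at most $k\eta$. ∎

### C.3 Levels

The main step is the following.

**Lemma 3** (Order reduction)**.** *Let the instance be $D$-balanced. Put $\zeta=\epsilon/\lambda^{k+1}$ and $H=\lceil\zeta^{-4k-13}\rceil$, and suppose that $\eta\le\zeta^{4k+13}$. Let $Q=\lambda2^kH^k$. After at most $QR\lambda$ non-adaptive queries, with probability at least $1-8/\lambda$, the problem reduces to one masked instance of order $k-1$, size $QN$, and norm at most one. This instance has an $\eta$-oracle and must be estimated to accuracy $\zeta/(2^{k+2}\lambda^2)$. Each of its queries costs at most $Q$ original queries, by a translation that does not depend on any answers.*

The proof occupies Sections C.3–C.5. Draw fresh Cauchy vectors and fix an outcome satisfying Lemma 1. Write $\mu=|T|$. Set $\tau_0=\zeta^{4k+8}$ and draw $\tau$ uniformly from $[\tau_0,2\tau_0]$.

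Let $\rho_j=2^{-j}$. Let $J$ be the largest $j\ge0$ with $\rho_j\tau_0D\ge\zeta$, or 0 if there is none. Then $k(J+1)\le\lambda$. For $|I|\ge2$, put

$$w_I^j(e)=D\,m_I(e_I)\,\rho_j^{\,1-|I|}.$$

The *level* of $e$ is the least $j\in\{0,\dots,J\}$ for which some $w_I^j(e)\ge\tau$. Its *witness* is the first such $I$ in a fixed ordering. Let $T_j$ be the restriction of $T1_M$ to level $j$.

An entry of $M$ with no level has $\mu[e_{\{1,2\}}]<\tau\rho_J/D$. At most $D^2$ pairs $(e_1,e_2)$ occur in $M$, so

$$\Big\|T1_M-\sum_jT_j\Big\|_1\le\tau\rho_JD\le4\zeta.\tag{3}$$

For $j\ge1$, minimality of the level gives

$$|T_j|[e_I]\le2\tau_0(2\rho_j)^{|I|-1}/D\qquad(|I|\ge2).\tag{4}$$

### C.4 A Sample Determines Each Level

Independently for each $j$, draw sets $S_1,\dots,S_k$ that contain each index independently with probability $\rho=\rho_j$. Put

$$\nu_b=1_{S_b}/\rho,\qquad\omega_b=1+\nu_b.$$

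Call a tensor $A$ *faithful* to this sample if, for every $a$ and every $x$ with $|x_b|\le\omega_b$,

$$\|\nabla_aA(x)\|_1\le2\langle\nu_a,|\nabla_aA(x)|\rangle+\zeta.\tag{5}$$

**Lemma 4.** *$T_j$ is faithful with probability at least $1-\zeta$.*

*Proof.* The case $j=0$ is immediate. Let $j\ge1$, so that $\rho D\ge\zeta/\tau_0$. Fix $a$ and put $\kappa=\zeta^3\rho$. Since $T_j$ is supported on $\prod_bW_b$, we restrict all indices to these sets.

*A variance bound.* For $e,e'$ with $e_a=e'_a=v$, let $L=\{b\ne a:e_b=e'_b\}$. Summing over the pairs with $L\ne\emptyset$, define

$$\sigma_v^2(\omega)=\sum_{e,e'}|T_j(e)T_j(e')|\prod_{b\in L}\frac{\omega_b(e_b)}\kappa\prod_{b\notin L\cup\{a\}}\omega_b(e_b)\omega_b(e'_b).$$

Suppose that the variables $y_b(i)$ are independent, with $|\mathbb Ey_b|\le\omega_b$ and $\mathbb Ey_b^2\le\omega_b/\kappa$. Expanding covariances gives

$$\operatorname{Var}\nabla_aT_j(y)(v)\le\sigma_v^2(\omega).\tag{6}$$

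This holds for any fixed nonnegative vectors in place of $\omega$. Over the sample, balance and (4) give

$$\mathbb E\sigma_v^2(\omega)=\sigma_v^2(2\cdot\mathbf 1)\le\frac{4^k}{D}\sum_{L\ne\emptyset}\kappa^{-|L|}\frac{2\tau_0(2\rho)^{|L|}}D\le\frac{\tau_0(16\rho/\kappa)^k}{D^2}\le\frac{\zeta^8}{D^2}.$$

Let $d_v=\nabla_a|T_j|(\omega)(v)$. Its mean is at most $2^{k-1}/D$. Since $\mathbb E\omega_b=2$ and $\mathbb E\omega_b^2\le2/\kappa$, the same covariance expansion bounds its variance by $\zeta^8/D^2$. As $\sigma_v(\omega)$ is independent of $S_a$, the quantity

$$\Xi=\sum_v\omega_a(v)\sigma_v(\omega)+\sum_v(d_v-2^k/D)_+$$

has mean at most $3\zeta^4$. By Markov's and Chebyshev's inequalities, except with probability $4\zeta^2$, we have $\Xi\le\zeta^2$ and $\|\omega_b\|_1\le3D$ for all $b$.

*A small family of test vectors.* Let $\mathcal Y$ contain all $(y_b)_{b\ne a}$ with at most $9k\kappa D$ nonzero entries in total, each equal to $\pm1/\kappa$. This family does not depend on the sample, and

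$$|\mathcal Y|\le(2kD+1)^{9k\kappa D}\le\exp(\zeta^2\rho D).$$

For $y\in\mathcal Y$, put $h_y=\min\{|\nabla_aT_j(y)|,2^k/D\}$, coordinatewise. If $\|h_y\|_1\ge\zeta/2$, the Chernoff bound gives

$$\mathbf P\big(\langle\nu_a,h_y\rangle<\|h_y\|_1/2\big)\le\exp(-\zeta\rho D/2^{k+4})\le\exp(-2\zeta^2\rho D).$$

Thus, except with probability $\zeta^2$,

$$\|h_y\|_1\le2\langle\nu_a,h_y\rangle+\zeta/2\quad\text{for all }y\in\mathcal Y.\tag{7}$$

*Passing to all vectors.* Fix a sample with these properties and any $x$ with $|x_b|\le\omega_b$. Independently set $y_b(i)=\operatorname{sign}(x_b(i))/\kappa$ with probability $\kappa|x_b(i)|\le1$, and set it to zero otherwise.

Then $\mathbb Ey=x$, the bound (6) applies, and the expected number of nonzero entries is at most $3k\kappa D$. By Markov's inequality, some outcome $y\in\mathcal Y$ satisfies

$$\langle\omega_a,|\nabla_aT_j(x)-\nabla_aT_j(y)|\rangle\le3\sum_v\omega_a(v)\sigma_v(\omega).$$

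Since $|\nabla_aT_j(x)(v)|\le d_v$, truncating $|\nabla_aT_j(x)|$ at $2^k/D$ loses at most the second sum in $\Xi$. Combining this with (7) gives

$$\|\nabla_aT_j(x)\|_1\le2\langle\nu_a,|\nabla_aT_j(x)|\rangle+\zeta/2+6\Xi.$$

This implies (5). The failure probability over all modes is at most $5k\zeta^2\le\zeta$. ∎

Define the $a$th *view* of the sample to be

$$\mathcal X_a=\{x:\ |x_a|\le\omega_a,\ |x_b|\le\nu_b\text{ for }b\ne a\}.$$

**Lemma 5.** *If two faithful tensors $A,A'$ differ by at most $2\zeta$ on all $k$ views, then they differ by at most $2\cdot6^k\zeta$ on all $x$ with entries in $[-1,1]$.*

*Proof.* Let $F=A-A'$. Let $\beta_r$ be the maximum of $|F(x)|$ when $r$ of the modes satisfy $|x_b|\le1$ and the others satisfy $|x_b|\le\nu_b$. By hypothesis, $\beta_0,\beta_1\le2\zeta$.

Take such an $x$ with $r\ge2$, and suppose that modes 1 and 2 are among the $r$. Fix the other vectors and suppress them. By the minimax theorem and (5),

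$$\min_{|\tilde x_1|\le2\nu_1}\ \max_{|y|\le\omega_2}A(x_1-\tilde x_1,y)=\max_{|y|\le\omega_2}\big\{\langle x_1,\nabla_1A(y)\rangle-2\langle\nu_1,|\nabla_1A(y)|\rangle\big\}\le\zeta.$$

Choose a minimizer $\tilde x_1$. Likewise, choose $|\tilde x_2|\le2\nu_2$ with $|A'(y,x_2-\tilde x_2)|\le\zeta$ for all $|y|\le\omega_1$. Since $|x_b-\tilde x_b|\le2\omega_b$, we get $|F(x_1-\tilde x_1,x_2-\tilde x_2)|\le4\zeta$. The identity

$$F(x_1,x_2)=F(x_1-\tilde x_1,x_2-\tilde x_2)+F(\tilde x_1,x_2)+F(x_1,\tilde x_2)-F(\tilde x_1,\tilde x_2)$$

now yields $\beta_r\le4\zeta+4\beta_{r-1}+4\beta_{r-2}$. Induction gives $\beta_r\le2\cdot6^r\zeta$. ∎

It therefore suffices to estimate each $T_j$ to within $\zeta$ on its views. The decoder can then choose any faithful tensor that is within $\zeta$ of these estimates. One exists, namely $T_j$. By Lemma 5 and (3), the sum of the chosen tensors estimates $T1_M$ to within

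$$4\zeta+2\cdot6^k\lambda\zeta\le\epsilon.\tag{8}$$

### C.5 The Views Have Lower Order

Fix $j$ and $a$, and write $w_I=w_I^j$. Define

$$\Omega(e)=\omega_a(e_a)\prod_{b\ne a}\nu_b(e_b),$$

so that $\mathbb E\Omega(e)=2$. Color every index of every mode independently and uniformly from $[H]$. Let $h(e)=(h_b(e_b))_b$ be the vector of colors.

For $|I|\ge2$, define the *root* $c(I)$ to be $a$ if $a\in I$, and $\min I$ otherwise. Fix also a mode $d(I)\in I\setminus\{c(I)\}$. We use two consequences of this definition:

- the set $I\setminus\{c(I)\}$ never contains $a$;
- a subset of $I$ that contains $c(I)$ has the same root as $I$.

**The queries.** For each $I$, each $\chi\in[H]^k$, and each $t\le R$, query mode $c=c(I)$ with

$$x_b=\nu_b1\{h_b=\chi_b\}\quad(b\in I\setminus\{c\}),\qquad x_b=\xi_b^t\quad(b\notin I).$$

Let $\hat w_{I,\chi}(v)$ be $4^kD$ times the sum over $t$ of the absolute answers at $v$.

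Suppose that $\Omega(e)>0$, and abbreviate $\hat w_I(e)=\hat w_{I,h(e)}(e_c)$. The entries that agree with $e$ on $I$ would by themselves give exactly $w_I(e)$. Hence $|\hat w_I(e)-w_I(e)|\le\Delta_I(e)$, where

$$\Delta_I(e)=D\sum_{e':\,e'_c=e_c}\Gamma(e')\big(\mu(e')1\{e'_I\ne e_I\}+E(e')\big)\prod_{b\in I\setminus\{c\}}\nu_b(e'_b)1\{h_b(e'_b)=h_b(e_b)\}.$$

Repeat these queries twice for each binary digit of an index. In one repetition, restrict $x_{d(I)}$ to indices whose digit is 0, and in the other to indices whose digit is 1. For each $v$, choose in every position the digit that gives the larger statistic. Call the resulting index $f_{I,\chi}(v)$, defining it arbitrarily if it is out of range.

At $v=e_c$ and $\chi=h(e)$, the digit of $e_{d(I)}$ gives a statistic of at least $w_I(e)-\Delta_I(e)$. The other digit gives at most $\Delta_I(e)$. Thus

$$w_I(e)>2\Delta_I(e)\quad\Longrightarrow\quad f_{I,h(e)}(e_c)=e_{d(I)}.\tag{9}$$

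**Classifying entries.** Let $B_{I,\chi}$ be the set of $e$ with $h(e)=\chi$ that satisfy:

- $\hat w_{I,\chi}(e_{c(I)})\ge\tau$;
- $\hat w_{L,\chi}(e_{c(L)})<\tau$ for every $L$ preceding $I$;
- if $j\ge1$, then $2^{1-|L|}\hat w_{L,\chi}(e_{c(L)})<\tau$ for every $L$ with $|L|\ge2$.

With $w$ in place of $\hat w$, these conditions say exactly that $e$ has level $j$ and witness $I$.

Define

$$\Theta_I(e)=\max\Big\{1,\ \max_{c(I)\in L\subseteq I,\ |L|\ge2}D\mu[e_L]\rho^{1-|L|}\Big\}.$$

Call $e$ *unsafe* if, for some $I$ with $e_{c(I)}\in W_{c(I)}$, one of the following holds:

- $\Theta_I(e)=1$ and $\Delta_I(e)\ge\tau_0/2$;
- $\Theta_I(e)=1$ and $\tau$ is within $\Delta_I(e)$ of $w_I(e)$ or of $2^{1-|I|}w_I(e)$;
- $\Theta_I(e)>1$ and $\Delta_I(e)>\Theta_I(e)/2$.

This definition does not involve the oracle's answers. Let $e^I$ be $e$ with coordinate $d(I)$ replaced by $f_{I,h(e)}(e_{c(I)})$.

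**Claim.** *Let $e$ be safe with $\Omega(e)>0$. Then $e^I\in M\cap B_{I,h(e)}$ if and only if $e\in M$ and $e$ has level $j$ and witness $I$. In that case, $e^I=e$.*

*Proof.* For any mode $c$ with $e_c\in W_c$, there are two cases.

(i) $\Theta_L(e)=1$ for all $L$ with root $c$. By safety, all threshold comparisons for these $L$ have the same outcome for $\hat w_L(e)$ as for $w_L(e)$. Moreover, if $\hat w_L(e)\ge\tau$, then (9) gives $e^L=e$.

(ii) Some $L$ with root $c$ has $\Theta_L(e)>1$. Passing to a subset that attains the maximum, we may assume that $w_L(e)\ge\Theta_L(e)>1$. Balance forces $j\ge1$, and safety gives $\hat w_L(e)\ge1/2$. So both $2^{1-|L|}w_L(e)$ and $2^{1-|L|}\hat w_L(e)$ exceed $\tau$. Consequently, $e$ has level below $j$, and no member of $B_{I,h(e)}$ has $c$th coordinate $e_c$.

Suppose that $e^I\in M\cap B_{I,h(e)}$. Since $e^I$ and $e$ agree in mode $c(I)$, case (i) holds in that mode, and so $e^I=e$. Now $e\in M\cap B_{I,h(e)}$, so case (i) holds in every mode. Hence $e$ has level $j$ and witness $I$.

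Conversely, if $e\in M$ has level $j$ and witness $I$, then case (i) holds in every mode. This gives $e\in B_{I,h(e)}$ and $e^I=e$. ∎

**Unsafe entries have little weight.** Given the sample and the colors, a particular $I$ makes $e$ unsafe with probability at most $6\Delta_I(e)/(\tau_0\Theta_I(e))$ over $\tau$.

Put $F=\Gamma\cdot(\mu/H+E)$, so that $\|F\|_1\le2G\tau_0\zeta^5$. In the sum defining $\Delta_I(e)$, group the entries $e'$ by the set $L\subseteq I$ on which they agree with $e$. The product of $\Omega(e)$ and the factors $\nu_b(e'_b)$ has mean $2\rho^{1-|L|}$. If $L\ne I$, the colors match with probability at most $1/H$. Therefore, for $\mu(e)>0$ and $e_{c(I)}\in W_{c(I)}$,

$$\mathbb E[\Omega(e)\Delta_I(e)]\le2D\sum_{c(I)\in L\subseteq I}\rho^{1-|L|}F[e_L]\le2\Theta_I(e)\sum_{c(I)\in L\subseteq I}\frac{F[e_L]}{\mu[e_L]}.$$

The term $L=\{c(I)\}$ uses balance. Since $\sum_e\mu(e)F[e_L]/\mu[e_L]\le\|F\|_1$, summing over $e$, $I$, and $L$ gives

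$$\mathbb E\Big[2^{k+1}\sum_{e\text{ unsafe}}\mu(e)\Omega(e)\Big]\le48\cdot8^kG\zeta^5\le\zeta^3.\tag{10}$$

There are at most $\lambda$ pairs $(j,a)$. Except with probability $1/\lambda$, the bracketed quantity is at most $\zeta/2$ for all of them.

**The tensor of order $k-1$.** For each $(j,a,I,\chi)$, with $c=c(I)$ and $d=d(I)$, define the block

$$U_{j,a,I,\chi}(e_{-d})=\sum_{e_d}T(e)\,\Omega(e)\,1\{h(e)=\chi\}.$$

Let $U$ be the direct sum of these at most $Q$ blocks. Neither $U$ nor its query translation depends on the answers just obtained. Define a mask $M'$ by including $e_{-d}$ in its block when the completion with $e_d=f_{I,\chi}(e_c)$ lies in $M\cap B_{I,\chi}$. The decoder knows $M'$.

Take $x\in\mathcal X_a$ at level $j$. Write $x_a=\omega_az_a$ and $x_b=\nu_bz_b$ for $b\ne a$, where all $|z_b|\le1$. On the blocks belonging to $(j,a)$, put

$$y_c(v)=z_c(v)\,z_d(f_{I,\chi}(v)),\qquad y_b=z_b\quad(b\ne c,d).$$

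Put $y=0$ on all other blocks. Then all entries of $y$ lie in $[-1,1]$, and

$$(U1_{M'})(y)=\sum_eT(e)\Omega(e)\sum_I1\{e^I\in M\cap B_{I,h(e)}\}\prod_bz_b(e^I_b).$$

By the Claim, each safe entry contributes exactly what it contributes to $T_j(x)$. An unsafe entry contributes an error of at most $2^{k+1}\mu(e)\Omega(e)$. On the event following (10),

$$|(U1_{M'})(y)-T_j(x)|\le\zeta/2$$

for all $j$, $a$, and $x\in\mathcal X_a$. A $\zeta/2$-estimate of $U1_{M'}$ thus supplies all the view estimates needed for (8).

Finally, $\mathbb E\|U\|_1\le2^{k+1}\lambda$, and the error tensor of $U$ has expected norm at most $2^{k+1}\lambda\eta$. Except with probability $2/\lambda$, the tensor $U/(2^{k+1}\lambda^2)$ has norm at most one and an $\eta$-oracle.

The failure probabilities are $4/\lambda$ for Lemma 1, $\lambda\zeta\le1/\lambda$ for faithfulness, $1/\lambda$ for unsafe weight, and $2/\lambda$ for the last step. This proves Lemma 3. ∎

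### C.6 Completing the Induction

Let $\lambda=\lceil\Lambda^{c_2}\rceil$ for a large absolute constant $c_2$. Apply Lemmas 2 and 3 successively at orders $k,k-1,\dots,2$, with this same $\lambda$ and fresh randomness each time. Finish with one query to the resulting vector. We check the parameters.

*Accuracy.* Each stage divides the required accuracy by at most $\lambda^{7k}$. Since $\epsilon\ge1/\lambda$, every accuracy and every $\zeta$ is at least $\lambda^{-7k^2}$.

*Oracle error.* Each stage multiplies $\eta$ by at most $k$. An initial value $\eta\le\lambda^{-75k^3}$ meets all requirements, including that of the final query.

*Size.* At every stage, $H\le\lambda^{75k^3}$ and $Q\le\lambda^{76k^4}$. A stage replaces the size $N'$ by at most $(N')^2\lambda^{77k^4}$. Every size that occurs therefore satisfies

$$\log N'\le2^k(\log N+77k^4\log\lambda).$$

For large $c_2$, this gives $\lambda\ge100k\log N'$ throughout.

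*Queries.* Each stage makes $\lambda^{O(k^4)}$ queries and multiplies the cost of later queries by $\lambda^{O(k^4)}$. The total is $\lambda^{O(k^5)}$. All queries and translations are functions of the design's randomness alone, so the whole list can be drawn in advance.

*Probability.* Order the list by the successive applications of the two lemmas. The tensor, error tensor, and mask passed to an application depend only on earlier randomness and earlier answers. They are therefore independent of that application's fresh randomness, and the lemmas apply conditionally. The total failure probability is at most $12k/\lambda\le0.1$. ∎
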